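# LOWER BOUNDS FOR MULTIVARIATE INTEGRAL PERTURBATION TECHNIQUES

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash's perturbation expansion writes an $N$-dimensional Gaussian integral as a series of low-dimensional integrals, starting from a factor approximation to the correlation matrix. We ask what order is needed for relative accuracy when the terms may be resummed in any way. Take an orthant integral, a least-squares start, and a perturbation of relative size $\delta\le1/4$, with $\delta^2N$ large compared with $\log N$. The worst-case order is then $\delta^2N$, up to a factor $O(\log(1/\delta))$. The lower bound comes from two correlation matrices with the same start and exactly the same low-order terms, whose integrals differ by a factor exponential in $\delta^2N$. A second pair of matrices, arbitrarily close to the identity for large $N$, agrees on every cluster diagram up to an order proportional to $N^{1/3}$. Its orthant integrals also differ exponentially.

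## 1. Introduction

A multivariate Gaussian integral reduces to a one-dimensional integral when its correlation matrix has one factor [i]. Dash [ii] proposed to treat a general correlation matrix as a perturbation of such a matrix. He computed the series through 2nd order and suggested three ways to improve it: a better starting matrix, more factors, and Padé approximants. The term of order $m$ is a sum of $N^{2m}$ integrals, so the value of the method depends on the order at which one can stop.

In this paper, we show that for relative accuracy in the worst case the order must grow linearly with $N$. This holds for any fixed small size of the perturbation, for Dash's explicit start, for least-squares starts with up to $N/48$ factors, and for every resummation. We also give a simple resummation for which linear order is enough for orthant integrals.

The closest negative result that we know is that of Harris and Soms [iii]. They showed that the tetrachoric series [iv], an expansion about independence, can diverge once the correlations exceed about $1/N$. Divergence leaves open the possibility of resummation. Our series converge geometrically, and the obstruction is that their early terms do not determine the answer. In the positive direction, Barvinok [v] shows that order $O(\log N)$ suffices for Gaussian expectations with weak, sparsely dependent Lipschitz interactions, once one takes the logarithm of the series. Our examples show that for orthant integrals a small spectral norm gives no such gain. We know of no earlier lower bound for these integrals that covers all resummations.

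Pairs of objects with matching moments are a standard source of lower bounds in statistics [vi, vii]. The work here lies in realizing such pairs by correlation matrices, with a prescribed start and with exact matching.

Sect. 2 states the lower and upper bounds. Sect. 3 has the consequences for Padé approximants and Student-t integrals, and Sect. 4 states the result for cluster diagrams. Sect. 5 constructs the matrices for the linear bound, Sect. 6 compares their integrals, and Sects. 7 and 8 compare their series. Sect. 9 has the details for diagrams. Sect. 10 proves the upper bound. Sect. 11 describes what remains open.

## 2. The Order Needed for Multivariate Gaussian Integrals

Let $\rho$ be a positive-definite $N\times N$ correlation matrix, $N\ge2$, and let $b$ be the vector of upper limits. Let $\rho_f$ be a positive-definite approximation to $\rho$, called the start, and put $\varepsilon=\rho^{-1}-\rho_f^{-1}$. With $Dx=\prod_i(dx_i/\sqrt{2\pi})$, define

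$$F(t)=(\det\rho)^{-1/2}\int_{x\le b}\exp\left[-\tfrac12x^T(\rho_f^{-1}+t\varepsilon)x\right]Dx=\sum_{\beta\ge0}I^{(\beta)}t^\beta. \tag{2.1}$$

The Gaussian integral is $I=F(1)$, and the $I^{(\beta)}$ are the terms in Eq. (2.9) of Ref. ii. The orthant integral is the case $b=0$.

We measure the perturbation by the spectral norm of

$$W=\rho_f^{1/2}\,\varepsilon\,\rho_f^{1/2}. \tag{2.2}$$

Thus $\|W\|\le\delta$ means $|x^T\varepsilon x|\le\delta\,x^T\rho_f^{-1}x$ for all $x$. The series (2.1) then converges for $|t|<1/\delta$.

A $K$-factor start has unit diagonal and off-diagonal elements $c_i\cdot c_j$, where $c_i\in\mathbb R^K$ and $|c_i|\le1$. We consider two rules for choosing it.

- **Least squares (LS).** The $c_i$ minimize $\sum_{i\ne j}(\rho_{ij}-c_i\cdot c_j)^2$.
- **Row averages (RA).** Here $K=1$ and $c_i=\operatorname{sgn}(r_i)\sqrt{|r_i|/(N-1)}$, where $r_i=\sum_{j\ne i}\rho_{ij}$. This is Eq. (9.4) of Ref. ii.

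Below, $\kappa$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *There are $\kappa,C$ with the following property. Let $0<\delta\le1/4$. Take either the rule LS with $1\le K\le N/48$ and $\Lambda=\delta^2N$, or the rule RA and $\Lambda=\delta^3N$. If $\Lambda\ge C\log N$, there are correlation matrices $\rho^+,\rho^-$ such that:*

1. *The rule gives a unique start $\rho_f$, the same for both.*
2. *Both have $\|W\|\le\delta$, and all their eigenvalues are at least $1/2$.*
3. *For $b=0$, their terms $I^{(\beta)}$ are equal for every $\beta\le\kappa\Lambda/\log(1/\delta)$.*
4. *Their orthant integrals satisfy $I(\rho^+)\ge e^{\kappa\Lambda}I(\rho^-)$.*

For the upper bound we exponentiate the 1st-order term and expand what remains. Put

$$\ell=\frac{I^{(1)}}{I^{(0)}},\qquad \hat I_m=e^{\ell}\sum_{\beta+k\le m}I^{(\beta)}\frac{(-\ell)^k}{k!}. \tag{2.3}$$

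In particular $\hat I_1=I^{(0)}e^\ell$ is the familiar Jensen lower bound.

**Theorem 2.** *Let $\|W\|\le\delta\le1/4$, $b\in\mathbb R^N$ and $N_b=N+b^T\rho_f^{-1}b$. Then, for all $m\ge1$,*

$$1\le I/\hat I_1\le e^{4\delta^2N_b},\qquad |\hat I_m/I-1|\le2^{-m}e^{16\delta^2N_b}. \tag{2.4}$$

## 3. Padé Approximants and Student-t Integrals

Call any function of $(N,b,\rho_f,I^{(0)},\dots,I^{(m)})$ a *resummation of order $m$*. No continuity or computability is required. Padé approximants, the extrapolation in Sect. 14 of Ref. ii, conformal mappings, and expansions of $\log F$ are all included.

If $m\le\kappa\Lambda/\log(1/\delta)$, a resummation returns the same number for the two matrices of Theorem 1. It therefore misses one of the integrals by a factor of at least $e^{\kappa\Lambda/2}$. A cutoff on small eigenvalues does not help, since there are none.

For orthant integrals with the LS start, in the range of Theorem 1, the worst-case error thus has a long plateau. From 1st order through order $\kappa\delta^2N/\log(1/\delta)$, the best possible error in $\log I$ stays between two constant multiples of $\delta^2N$. At order $\lceil24\delta^2N\rceil+k$, Eq. (2.3) has relative error at most $2^{-k}$. For fixed $\delta$ and fixed relative accuracy, the necessary and sufficient order is $\Theta(N)$ under either rule.

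The Student-t expansion, Eq. (4.4) of Ref. ii, averages the Gaussian expansion over rescalings of $b$. At $b=0$ the two coincide term by term. Hence these statements also hold for Student-t orthant integrals, with any number of degrees of freedom.

## 4. The Order Needed for Cluster Diagrams

One could retain more information by keeping the classes of Dash's cluster decomposition separate. One could also expand in another function of $\rho$. The following definition covers both.

A *diagram of order $m$* is a multigraph with $m$ edges, loops allowed, with a real function $f_e$ on $(0,\infty)$ attached to each edge. Its value is

$$\sum_{\{i_p\}}\ \prod_{e=\{p,q\}}\big[f_e(\rho)\big]_{i_pi_q}. \tag{4.1}$$

Each vertex $p$ carries an index $i_p$ running from $1$ to $N$, and $f_e(\rho)$ is defined through the eigenvalues. Sums over distinct indices are combinations of these values, by inclusion-exclusion.

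For $\rho_f=\mathrm{Id}$ and $b=0$, each of Dash's classes is such a combination, with $f_e(x)=1/x-1$. The terms of the tetrachoric series correspond to $f_e(x)=x-1$.

**Theorem 3.** *For each $0<\delta\le1/4$ there is $\kappa_\delta>0$ such that, for all sufficiently large $N$, there are correlation matrices $\rho^\pm$ with these properties:*

1. *$\|\rho^\pm-\mathrm{Id}\|\le\delta$, and all off-diagonal row sums vanish, so that RA gives $\rho_f=\mathrm{Id}$.*
2. *Every diagram of order at most $\kappa_\delta N^{1/3}$ has the same value for both.*
3. *Their orthant integrals satisfy $I(\rho^+)\ge e^{\kappa_\delta N}I(\rho^-)$.*

## 5. Choice of the Matrices

Sects. 5–8 prove Theorem 1. By symmetry we take the orthant to be $x\ge0$. We write $Z$ and $\xi_i$ for independent standard normal variables, and $\mathfrak N$ for their distribution function.

The variables will form two groups, $A$ and $B$. Under the start, the constraints on $B$ push the common factor so far that the constraints on $A$ almost never matter. The low-order terms then barely change under suitable rotations of the $A$ variables. The full integral changes a great deal.

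### *One factor*

Put $\theta=\kappa_0\delta$. The absolute constant $\kappa_0\le1/100$ is chosen so that $4\theta^2\le g_0$, with $g_0$ from Lemma 1 below. Let $n$ be the largest power of two not exceeding $N/4$ for LS, or $\theta N$ for RA. In both cases

$$\theta^2n\ge\kappa\Lambda,\qquad N\le2n/\theta. \tag{5.1}$$

By hypothesis we may assume that $\theta^2n$ exceeds any required constant multiple of $\log N$.

Let $B$ consist of $n$ indices and $A$ of the other $N-n$. Choose disjoint sets $A_1,A_2,A_3\subset A$ of size $n$, with $1,2\in A_1$. Writing $\mathbf 1$ for indicator vectors, define

$$\alpha=\tfrac12\mathbf 1_A,\quad v=n^{-1/2}\mathbf 1_B,\quad c=\alpha+\theta v,\quad \rho_f=\operatorname{diag}(1-c_i^2)+cc^T. \tag{5.2}$$

We need a base matrix $\rho_0$ and a vector $u=v-\omega n^{-1/2}\mathbf 1_{A_2}$.

- For LS, take $\rho_0=\rho_f$ and $\omega=2\theta/\sqrt n$. Then $u\cdot c=0$.
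- For RA, take $\omega=1$, so that $u\cdot\mathbf 1=0$. Let $\rho_0$ have unit diagonal, no correlations between $A$ and $B$, and the following constant correlations within the groups:

$$r_A=\frac{N-1}{4(N-n-1)},\qquad r_B=\frac{\theta^2(N-1)}{n(n-1)}. \tag{5.3}$$

Let $M\le n-1$. From a Sylvester–Hadamard matrix, choose orthonormal vectors $w_1,\dots,w_M$ supported on $A_3$, with entries $\pm n^{-1/2}$ there and zero sum. Call $(a,\lambda)$ *admissible* if $a$ is a unit vector supported on $A_1$ with zero sum, and $\lambda\in[-\theta,\theta]^M$ has zero sum. Our matrices are

$$\rho(a,\lambda)=\rho_0+V,\qquad V=\theta(au^T+ua^T)+\sum_{j=1}^M\lambda_jw_jw_j^T. \tag{5.4}$$

The matrix $V$ has zero diagonal and $\|V\|\le\sqrt2\,\theta$. For LS, $Vc=0$. For RA, $V\mathbf 1=0$, so the off-diagonal row sums are $(N-1)c_i^2$ and the rule returns $\rho_f$.

To bound $W$, note that $x^T\rho_fx\ge\frac34|x|^2+(c\cdot x)^2$. This implies

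$$|x|^2\le2x^T\rho_fx,\qquad(\alpha\cdot x)^2\le2x^T\rho_fx. \tag{5.5}$$

For RA, with $\Pi_A,\Pi_B$ the coordinate projections,

$$\rho_0-\rho_f=\frac{n}{N-n-1}\left(\alpha\alpha^T-\tfrac14\Pi_A\right)-\theta(\alpha v^T+v\alpha^T)+(nr_B-\theta^2)\left(vv^T-\tfrac1n\Pi_B\right).$$

The first coefficient lies in $[0,2\theta]$ and the last in $[0,3\theta]$. By Eq. (5.5), the quadratic forms of these three terms and of $V$ are bounded in absolute value by $4\theta$, $4\theta$, $6\theta$ and $3\theta$ times $x^T\rho_fx$. So for either rule

$$(1-17\theta)\rho_f\preceq\rho(a,\lambda)\preceq(1+17\theta)\rho_f. \tag{5.6}$$

This gives property 2 of Theorem 1.

### *Multiple factors and least squares*

For $K$ factors, perform the LS construction on $N-24(K-1)\ge N/2$ variables. Append to both $\rho$ and $\rho_f$ the same $K-1$ independent blocks of size 24, each with constant correlation $1/2$. This preserves property 2 and multiplies $F(t)$ by a fixed positive number.

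We check that $\rho_f$ is the unique least-squares fit, for every $K\ge1$. Its $N\times K$ loading matrix $Y_0$ satisfies $VY_0=0$ and

$$Y_0^TY_0=\operatorname{diag}(|c|^2,12,\dots,12)\succeq12\,\mathrm{Id}.$$

Let $Y$ be a competitor. After an orthogonal change of its factors, $Y^TY_0$ is symmetric and positive semidefinite. Put $P=Y+Y_0$ and $Q=Y-Y_0$. Then $Q^TP$ is symmetric and $P^TP\succeq12\,\mathrm{Id}$. In the Frobenius norm,

$$\|YY^T-Y_0Y_0^T\|_F^2=\tfrac12\operatorname{tr}(P^TPQ^TQ)+\tfrac12\operatorname{tr}\left[(Q^TP)^2\right]\ge6\|Q\|_F^2.$$

The diagonal elements contribute at most $4\|Q\|_F^2$, since the rows of $P$ have length at most 2. The objective at $Y$ therefore exceeds that at $Y_0$ by at least

$$2\|Q\|_F^2-2\operatorname{tr}(Q^TVQ)\ge\|Q\|_F^2.$$

Property 1 follows. From here on we may take $K=1$.

## 6. Details of the Two Integrals

Let $a^+$ have entries $\pm n^{-1/2}$ on $A_1$, half of each sign. Let $a^-=(e_1-e_2)/\sqrt2$. We show that for all admissible $\lambda,\lambda'$,

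$$I\big(\rho(a^+,\lambda)\big)\ge e^{\kappa\theta^2n}\,I\big(\rho(a^-,\lambda')\big). \tag{6.1}$$

Let $x$ have covariance $\rho(a,\lambda)$. The law of $x_B$ does not depend on $(a,\lambda)$, and it has constant nonnegative correlation. Conditioning on its common factor and using Jensen's inequality gives

$$p_B:=\Pr(x_B\ge0)\ge2^{-n}.$$

The variable $S=v\cdot x$ has variance $\sigma_B^2\in[1,2]$. Given $x_B$, each $x_i$ with $i\in A$ is Gaussian with variance at most 1 and mean $\gamma_iS/\sigma_B^2$. Here

$$\gamma_i=(\rho v)_i=\theta(a_i+\tfrac12)\ \text{ for LS},\qquad\gamma_i=\theta a_i\ \text{ for RA}. \tag{6.2}$$

**The vector $a^-$.** In this case $\gamma_2\le-\theta/5$. If $S\ge\sqrt n/12$, the conditional probability that $x_2\ge0$ is at most $e^{-\kappa\theta^2n}$. The set $\{x_B\ge0,\ S\le\sqrt n/12\}$ is a simplex of volume $(n/12)^n/n!\le4^{-n}$, and the density of $x_B$ is at most 1. Hence

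$$I\big(\rho(a^-,\lambda')\big)\le p_B\left(e^{-\kappa\theta^2n}+2^{-n}\right). \tag{6.3}$$

**The vector $a^+$.** Now $\gamma_i\ge-\theta/\sqrt n$ for all $i\in A$. Eqs. (5.5) and (5.6) give $\rho\succeq\frac1{16}\mathbf 1_A\mathbf 1_A^T$. So we can write $x=y+\frac14Z\mathbf 1_A$, with $y$ Gaussian and independent of $Z$.

We have $\Pr(S>3\sqrt n)\le e^{-9n/4}\le p_B/2$. Given $x_B\ge0$ with $S\le3\sqrt n$, each $y_i$, $i\in A$, has mean at least $-1$ and variance at most 1. By a union bound, all of them exceed $-1-2\sqrt{\log N}$ with conditional probability at least $1/2$. Thus

$$I\big(\rho(a^+,\lambda)\big)\ge\tfrac14p_B\Pr\left(Z\ge4+8\sqrt{\log N}\right)\ge p_BN^{-C}. \tag{6.4}$$

Since $\theta^2n$ dominates $\log N$, Eq. (6.1) follows.

## 7. Details of the Perturbation Terms

We next show that the constraints on $A$ have little effect on $F(t)$ for small complex $t$. We need a disc without zeros whose radius does not shrink with $n$. It comes from a standard saddle-point argument.

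Let $\phi=2\mathfrak N$. This is an entire function with $|\phi(z)|\le2e^{|z|^2}$. Define

$$U_n(g)=\mathbb E\left[\phi\big(\sqrt{g/n}\,Z\big)^n\right]. \tag{7.1}$$

The expression is even in $\sqrt g$, so it is analytic for $|g|<1/2$. For $g\ge0$, $2^{-n}U_n(g)$ is the $n$-dimensional orthant probability for the covariance $\mathrm{Id}+gvv^T$.

**Lemma 1.** *There is an absolute constant $g_0>0$ such that $U_n(g)\ne0$ and $|U_n'(g)/U_n(g)|\le Cn$, for all $n\ge1$ and all complex $|g|\le g_0$.*

*Proof.* Write $g=\zeta^2$ with $|\zeta|\le1/2$. Then

$$U_n(g)=\sqrt{\frac n{2\pi}}\int_{-\infty}^\infty e^{-ns^2/2}\phi(\zeta s)^n\,ds.$$

On $|z|\le1/2$ we have $|\phi-1|\le1/2$ and $|\phi'|\le1$. So $s\mapsto\zeta(\phi'/\phi)(\zeta s)$ maps the closed unit disc to itself and has a fixed point $s_*$. Put $z_*=\zeta s_*$. The growth bound on $\phi$ allows us to shift the contour to $s_*+\mathbb R$, which gives

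$$U_n(g)=\left[e^{-s_*^2/2}\phi(z_*)\right]^n\,\mathbb E\left[k(\zeta Z/\sqrt n)^n\right],\qquad k(w)=\frac{\phi(z_*+w)}{\phi(z_*)}\,e^{-w\phi'(z_*)/\phi(z_*)}.$$

Here $k(0)=1$, $k'(0)=0$, and $|k(w)|\le4\exp[(|w|+\frac12)^2+2|w|]$. Use Schwarz's lemma for $|w|\le1$ and this growth bound for $|w|\ge1$. We obtain $|k(w)-1|\le e^{C_1|w|^2}-1$ for all $w$, with $C_1$ absolute. Since $|k^n-1|\le(1+|k-1|)^n-1$,

$$\left|\mathbb E\left[k(\zeta Z/\sqrt n)^n\right]-1\right|\le(1-2C_1|g|)^{-1/2}-1\le\tfrac12$$

on a fixed disc $|g|\le2g_0$. There $0<|U_n|\le e^{2n}$. Also $U_n(0)=1$. The Borel–Carathéodory inequality and Cauchy's estimate, applied to $\log U_n$, finish the proof. ∎

Let $G(t)$ be the integral $F(t)$ with the region $x\ge0$ enlarged to $x_B\ge0$.

**Lemma 2.** *Let $t_0=\kappa_1\theta^3$, with $\kappa_1$ a sufficiently small absolute constant. For all admissible $(a,\lambda)$ and all complex $|t|\le t_0$, we have $G(t)\ne0$ and*

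$$|F(t)/G(t)-1|\le e^{-\kappa\theta^2n}. \tag{7.2}$$

*Proof.* First take $t=0$. Under $\rho_f$ we have $x_i=c_iZ+(1-c_i^2)^{1/2}\xi_i$. Conditioning on $x_B\ge0$ reweights $Z$ by $\phi(\sigma Z)^n$, where $\sigma=\theta/\sqrt{n-\theta^2}$. On $[0,1/2]$, concavity gives $z/2\le\log\phi(z)\le0.8z$. As $\theta^2n$ is large,

$$\mathbb E\,\phi(\sigma Z)^n\ge\Pr\left(Z\ge\theta\sqrt n/2\right)e^{\theta^2n/4}\ge e^{\theta^2n/10}.$$

For $Z\le z_1:=\theta\sqrt n/20$, the weight is at most $e^{\theta^2n/20}$. For $Z>z_1$, a violation $x_i<0$ with $i\in A$ requires $\xi_i<-z_1/\sqrt3$. Therefore

$$1-F(0)/G(0)\le e^{-\theta^2n/20}+Ne^{-z_1^2/6}\le e^{-\kappa\theta^2n}. \tag{7.3}$$

The difference $G-F$ is an integral over a region invariant under dilations. Using $\|W\|\le1$ and rescaling $x$, we get

$$|G(t)-F(t)|\le(1-|t|)^{-N/2}\,[G(0)-F(0)]. \tag{7.4}$$

It remains to bound $|G(t)|$ from below. The matrix

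$$\Sigma(t)=(\rho_f^{-1}+t\varepsilon)^{-1}=\rho_f^{1/2}(\mathrm{Id}+tW)^{-1}\rho_f^{1/2}$$

is invariant under permutations of $B$. Its $B$ block therefore has the form $d(t)[\mathrm{Id}+g(t)vv^T]$. The $B$ block of $\rho_f$ has norm at most 2, so this block differs from its value at $t=0$ by at most $2|t|$ in norm. Its eigenvalues are $d$ and $d(1+g)$, and $d(0)=1-\theta^2/n$. It follows that $|g(t)-g(0)|\le C|t|$. Also $0<g(0)\le2\theta^2\le g_0/2$.

For small real $t$, and then by analytic continuation for $|t|\le t_0$,

$$\frac{G(t)}{G(0)}=\det(\mathrm{Id}+tW)^{-1/2}\,\frac{U_n(g(t))}{U_n(g(0))}.$$

Lemma 1 now gives $|G(t)|\ge G(0)e^{-CN|t|}$. Together with Eqs. (7.3) and (7.4), this yields

$$|F(t)/G(t)-1|\le e^{-\kappa\theta^2n+CN|t|}.$$

By Eq. (5.1), $Nt_0\le2\kappa_1\theta^2n$. A small $\kappa_1$ gives Eq. (7.2). ∎

## 8. Exact Matching of the Terms

The function $G$ does not depend on $a$. Indeed, any two choices of $a$ are related by an orthogonal map of the $A_1$ coordinates that fixes $\mathbf 1_{A_1}$. This map preserves $\rho_f$, $\rho_0$, $u$, the $w_j$, and the region $x_B\ge0$. By Lemma 2, the series for $a^+$ and $a^-$ are thus already very close. We now use $\lambda$ to remove the difference through order $m$. Set $M=m+2$.

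Each $w_j$ is an eigenvector of $\rho_f$ with eigenvalue $3/4$, and of $\rho$ with eigenvalue $s+\lambda_j$. Here $s=3/4$ for LS and $s=1-r_A$ for RA, so $s\in[1/2,3/4]$. In $G$, the integration along $w_j$ is unconstrained. With its share of the determinant, it contributes

$$\left[\tfrac43(1-t)(s+\lambda_j)+t\right]^{-1/2}=\left[\tfrac43(1-t)(y+\lambda_j)\right]^{-1/2},\qquad y=s+\frac{3t}{4(1-t)}.$$

Consequently

$$G(t)^2=\frac{G_*(t)}{P_\lambda(y)},\qquad P_\lambda(y)=\prod_{j=1}^M(y+\lambda_j), \tag{8.1}$$

where $G_*$ depends on neither $a$ nor $\lambda$. We use $y$ as the variable. The disc $|y-s|\le t_0/2$ corresponds to a subset of $|t|\le t_0$.

Let $T_M$ be the Chebyshev polynomial, and let $P_*(y)=2(\theta/2)^MT_M(y/\theta)$, which is monic. Let $\mathcal Q$ be the compact convex set of real polynomials $q$ of degree at most $m$ with $|q|\le(\theta/2)^M$ on $[-\theta,\theta]$.

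For $q\in\mathcal Q$, the polynomial $P_*+q$ alternates in sign at the $M+1$ Chebyshev extremal points. It therefore has $M$ simple roots in $(-\theta,\theta)$. Their sum is zero, because the coefficient of $y^{M-1}$ vanishes. Ordering the roots, we get $P_*+q=P_{\lambda(q)}$, with $\lambda(q)$ admissible and continuous in $q$.

Put $\rho^+=\rho(a^+,\lambda(0))$ and $\rho_q^-=\rho(a^-,\lambda(q))$. Let $H^+$ and $H_q^-$ be their ratios $F/G$. By Eq. (8.1),

$$\left(\frac{F_q^-}{F^+}\right)^2=\frac{P_*+R_q}{P_*+q},\qquad R_q=P_*\left[\left(\frac{H_q^-}{H^+}\right)^2-1\right]. \tag{8.2}$$

Let $\mathcal T(q)$ be the Taylor polynomial of $R_q$ of degree $m$ at $y=s$. It is real and depends continuously on $q$.

On $|y-s|\le t_0/2$ we have $|P_*|\le1$, so Lemma 2 gives $|R_q|\le Ce^{-\kappa\theta^2n}$. On $[-\theta,\theta]$ we have $|y-s|\le1$, so Cauchy's estimates give

$$|\mathcal T(q)(y)|\le C(2/t_0)^m e^{-\kappa\theta^2n}.$$

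Now $\log[4/(\theta t_0)]\le C\log(1/\delta)$ and $\log(1/\delta)\le\log N$. Hence the right side is at most $(\theta/2)^{m+2}$ for

$$m=\lfloor\kappa_2\Lambda/\log(1/\delta)\rfloor,$$

where $\kappa_2$ is a small absolute constant. This choice also satisfies $M\le n-1$.

So $\mathcal T$ maps $\mathcal Q$ into itself, and Brouwer's theorem gives $q=\mathcal T(q)$. Take $\rho^-=\rho_q^-$. Since $(P_*+q)(s)>0$, Eq. (8.2) gives $(F^-/F^+)^2=1+O(t^{m+1})$. Both functions are positive at $t=0$, so $F^-=F^++O(t^{m+1})$.

This is property 3, and Eq. (6.1) gives property 4. Theorem 1 is proved. ∎

## 9. Details of the Cluster Diagram Example

This section proves Theorem 3, with fresh notation except for $\phi=2\mathfrak N$. Here and in Sect. 10 we use the Brascamp–Lieb inequality [viii] in the following form. If a probability density is proportional to $\exp(-\frac12x^TMx+z\cdot x)$ on a convex set, with $M$ positive definite, then for polynomial $f$,

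$$\operatorname{Var}f\le\mathbb E\left[\nabla f^TM^{-1}\nabla f\right]. \tag{9.1}$$

### *A vector with hidden asymmetry*

**Lemma 3.** *There is an absolute constant $\iota>0$ such that for each $m\ge1$ there is a real unit vector $a$, with $h\le Cm^3$ entries, satisfying*

$$\sum_ja_j^k=0\ \text{ for all odd }k\le2m,\qquad\sum_ja_j|a_j|\ge\iota. \tag{9.2}$$

*Proof.* We first solve the problem with real weights. The use of extra nodes near the origin is borrowed from dual polynomials [ix]. Let

$$\Omega(z)=(1-z^2)\left(1-\frac{z^2}4\right)\prod_{j=1}^m\left(1-\frac{z^2}{(j-\frac12)^2}\right).$$

Its positive zeros $x$ lie in $(0,m+1]$. Give them the weights $w_x=1/\Omega'(x)$. For odd $k\le2m$, the residues of $z^k/\Omega(z)$ sum to zero, and those at $x$ and $-x$ are equal. Thus $\sum w_xx^k=0$.

Compare $\Omega$ with the infinite product $\Omega_\infty=(1-z^2)(1-z^2/4)\cos\pi z$. The omitted factors have modulus at most 1 on $[0,m+1]$, so

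$$|w_x|\le1/|\Omega_\infty'(x)|\le Cx^{-4}.$$

On the imaginary axis the omitted factors are at least 1. Integrating $z^2/\Omega$ around the right half-plane gives

$$\sum w_xx^2=\frac1{2\pi}\int_{-\infty}^\infty\frac{s^2\,ds}{\Omega(is)}\ge\frac1{2\pi}\int_{-\infty}^\infty\frac{s^2\,ds}{\Omega_\infty(is)}=\kappa>0.$$

To make the weights integers we use a classical fact of Markov [x]. Any measurable $0\le\chi\le1$ on a compact interval has the same moments through degree $d$ as an indicator function with at most $d+1$ jumps. To see this, maximize the moment of degree $d+1$ among such functions with the given lower moments. The resulting moment vector is a boundary point of the compact convex set of all moment vectors. So the maximizer also maximizes $\int\chi\pi_0$ for some nonzero polynomial $\pi_0$ of degree at most $d+1$. It must be the indicator of $\{\pi_0>0\}$.

Apply this with $d=2m$ to the fractional part of $p(y)=m^3\sum_{x>y}w_x$ on $[0,m+1]$. We get an integer-valued step function $\tilde p$, with $|\tilde p-p|\le1$ and the same moments through degree $2m$. Write $\tilde p(y)=\sum_{x>y}n_x$ almost everywhere. The integers $n_x$ sit at $O(m)$ points of $(0,m+1]$. Taking $w_x=0$ at the new points,

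$$|n_x-m^3w_x|\le2,\qquad\sum n_xx^k=\int ky^{k-1}\tilde p(y)\,dy=m^3\sum w_xx^k\quad(1\le k\le2m).$$

List $|n_x|$ copies of $\operatorname{sgn}(n_x)\,x$ for each $x$. The required odd power sums vanish, and the sum of signed squares is at least $\kappa m^3$. The number of entries and the sum of squares are both at most $Cm^3$. Normalizing the list proves the lemma. ∎

### *The matrices*

We need a block with zero off-diagonal row sums that shifts the conditional mean. Take

$$R_4=\begin{pmatrix}1&r&-r&0\\r&1&0&-r\\-r&0&1&r\\0&-r&r&1\end{pmatrix}.$$

Conditioned on the positive orthant, its four coordinates have a common mean $\mu(r)$. Let $e=R_4^{-1}-\mathrm{Id}$, so that $e\mathbf 1=0$. Then

$$\mu(r)-\mu(0)=\frac{\mathbb E[y_1\exp(-y^Tey/2)]}{\mathbb E\exp(-y^Tey/2)},$$

where the $y_i$ are independent centered half-normal variables. Their moments are $m_2=1-2/\pi$ and $m_3=\sqrt{2/\pi}\,(4/\pi-1)>0$. Both $e_{11}$ and $\sum_{j\ne1}e_{1j}^2$ equal $2r^2+O(r^3)$. So the numerator is

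$$-\tfrac12e_{11}m_3+\tfrac12m_2m_3\sum_{j\ne1}e_{1j}^2+O(r^3)=-m_3(1-m_2)r^2+O(r^3).$$

Fix $0<r\le\delta/4$ with $\mu(r)<\mu(0)$.

Take $a$ from Lemma 3 with $m=\lfloor\kappa_\delta N^{1/3}\rfloor$, where $\kappa_\delta$ is small enough that $h\le N/2$. Let $n=4\lfloor N/16\rfloor$. Choose disjoint index sets $A,B_1,B_2$ of sizes $h,n,n$, and place $a$ on $A$. Let $R$ consist of copies of $R_4$ on $B_2$ and the identity elsewhere. Define

$$u=\frac{\mathbf 1_{B_1}-\mathbf 1_{B_2}}{\sqrt{2n}},\qquad\theta=\frac\delta4,\qquad\rho^\pm=R\pm\theta(au^T+ua^T). \tag{9.3}$$

Both $a$ and $u$ have zero sum, and $\|\rho^\pm-\mathrm{Id}\|\le2r+\theta$. This gives property 1.

### *The diagrams*

Since $Ra=a$ and $Ru=u$, every function $f$ satisfies

$$f(\rho^\pm)=f(R)+f_0\,(aa^T+uu^T)\pm f_1\,(au^T+ua^T),$$

with scalars $f_0,f_1$ independent of the sign. Changing the sign amounts to replacing $a$ by $-a$.

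The matrix $f(R)$ is a multiple of the identity on $A$ and does not couple $A$ to the other indices. When we expand Eq. (4.1), the sums over indices in $A$ therefore factor into power sums $\sum_ja_j^k$. Each edge supplies at most two factors of $a$, so $k\le2m$. By Eq. (9.2), these sums are unchanged under $a\to-a$. This proves property 2.

### *The integrals*

Let $\mathbb E$ now refer to the Gaussian law with covariance $R$, conditioned on $x\ge0$. The variables $S=u\cdot x$ and $T=a\cdot x$ are independent. Put $\eta=\theta/(1-\theta^2)$ and $\gamma=\theta\eta$. Inverting Eq. (9.3) on the span of $a$ and $u$ gives

$$I(\rho^\pm)\ \propto\ \mathbb E\exp\left[\pm\eta ST-\tfrac\gamma2(S^2+T^2)\right], \tag{9.4}$$

with the same constant of proportionality for both signs.

Define $\Gamma(z)=\log\mathbb Ee^{zT}$ and $\Psi(z)=\log\mathbb Ee^{zT-\gamma T^2/2}$. We have $\Gamma'(0)=0$, and Eq. (9.1) gives $0\le\Gamma''\le1$. With Jensen's inequality, this implies $-\gamma/2\le\Psi(z)\le z^2/2$.

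The half-normal moment generating function $\psi(z)=e^{z^2/2}\phi(z)$ obeys

$$\left|\log\psi(z)-\tfrac12\max(z,0)^2\right|\le|z|.$$

This follows from concavity of $\log\phi$ for $z\ge0$, and from Jensen's inequality for $z\le0$. Since $\Gamma(z)=\sum_j\log\psi(za_j)$, we get

$$\Gamma(z)-\Gamma(-z)\ge\tfrac12\iota z^2-2z\sqrt h\qquad(z\ge0). \tag{9.5}$$

To pass to $\Psi$, take $z\ge0$ and choose $z'\in[z/2,z]$ with $z=z'+\gamma\nu$, where $\nu=\Gamma'(z')$. Then

$$\pm zT-\tfrac\gamma2T^2=\pm z'T+\tfrac\gamma2\nu^2-\tfrac\gamma2(T\mp\nu)^2.$$

For the lower sign, drop the last term. For the upper sign, apply Jensen's inequality under the law tilted by $e^{z'T}$, where $T$ has mean $\nu$ and variance at most 1. With Eq. (9.5), this gives

$$\Psi(z)-\Psi(-z)\ge\Gamma(z')-\Gamma(-z')-\tfrac\gamma2\ge\tfrac18\iota z^2-2z\sqrt h-1. \tag{9.6}$$

The right side of Eq. (9.4) is $\mathbb EJ_\pm$, where $J_\pm=\exp[\Psi(\pm\eta S)-\gamma S^2/2]$. The bounds on $\Psi$ give

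$$e^{-\theta^2(1+S^2)}\le J_\pm\le e^{\theta^2S^2}.$$

Write $S=s_0+Y$, where $s_0=\mathbb ES=\sqrt{n/2}\,[\mu(0)-\mu(r)]$. Eq. (9.1), applied to every tilt of $S$, gives $\mathbb Ee^{zY}\le e^{z^2/2}$. Hence $\mathbb EY^2\le1$ and $\mathbb Ee^{Y^2/4}\le\sqrt2$. By Jensen's inequality, $\mathbb EJ_+\ge e^{-\theta^2(2+s_0^2)}$.

On the event $|Y|>s_0/2$ we have $|S|\le3|Y|$. Since $\theta\le1/16$, on this event

$$J_-\le e^{Y^2/8}\le e^{Y^2/4}e^{-s_0^2/32}.$$

On the complementary event, $\eta S\ge\theta s_0/2$. Because $s_0^2$ grows linearly in $N$, a small $\kappa_\delta$ ensures $\sqrt h\le\iota\theta s_0/64$. Eq. (9.6) then gives $J_-\le J_+\exp(1-\iota\theta^2s_0^2/64)$. Adding the two contributions,

$$\frac{I(\rho^-)}{I(\rho^+)}\le e^{1-\iota\theta^2s_0^2/64}+2e^{-s_0^2/64}.$$

After decreasing $\kappa_\delta$ if necessary, this is property 3. Theorem 3 is proved. ∎

## 10. Convergence of the Resummed Series

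We prove Theorem 2. Put $y=\rho_f^{-1/2}x$ and $y_0=\rho_f^{-1/2}b$. The region of integration becomes a convex cone with apex $y_0$. For real $|t|\le2$, the matrix $M_t=\mathrm{Id}+tW$ has eigenvalues in $[1/2,3/2]$. Let $\mathbb E_t$ refer to the density proportional to $\exp(-y^TM_ty/2)$ on the cone.

Dilations about the apex preserve the cone. Differentiating this change of variables gives $\mathbb E_t[(y-y_0)^TM_ty]=N$. Since $2y_0^TM_ty\le y_0^TM_ty_0+y^TM_ty$,

$$\mathbb E_t[y^TM_ty]\le2N+y_0^TM_ty_0\le2N_b.$$

So $\mathbb E_t|y|^2\le4N_b$. By Eq. (9.1),

$$0\le(\log F)''(t)=\operatorname{Var}_t\left(\tfrac12y^TWy\right)\le2\,\mathbb E_t|Wy|^2\le8\delta^2N_b.$$

Integrating twice,

$$1\le e^{-\ell t}F(t)/F(0)\le e^{4\delta^2N_bt^2}\qquad(-2\le t\le2). \tag{10.1}$$

At $t=1$ this is the first assertion of Eq. (2.4).

For complex $t$, the modulus of $e^{-\ell t}F(t)$ is at most the value of this function at $\operatorname{Re}t$. Cauchy's estimate on $|t|=2$ bounds its $k$-th Taylor coefficient by $F(0)2^{-k}e^{16\delta^2N_b}$. Now $I-\hat I_m$ is $e^\ell$ times the sum of the coefficients with $k>m$, and $e^\ell F(0)\le I$. This gives the second assertion. ∎

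## 11. Numerical Aspects and Open Points

The lower bounds concern relative error, and the integrals in our examples are exponentially small. They do not exclude good low-order results in modest dimension, or in absolute error. They also apply only to methods that use the terms or diagrams specified above. Randomized integration of log-concave functions, for example, takes polynomial time [xi]. We have not optimized the constants.

Three gaps remain.

1. For the least-squares start, the lower and upper bounds on the order differ by a factor of order $\log(1/\delta)$.
2. For the row-average start, they differ by a further factor $1/\delta$.
3. When all diagrams may be used, the order needed for orthant integrals within a fixed small distance of the identity lies between constant multiples of $N^{1/3}$ and $N$. We do not know the exponent.

## References

[i] R. N. Curnow and C. W. Dunnett, The numerical evaluation of certain multivariate normal integrals, *Ann. Math. Statist.* 33 (1962), 571–579.

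[ii] J. W. Dash, Multivariate integral perturbation techniques - I (Theory), arXiv:cs/0611061 (2006).

[iii] B. Harris and A. P. Soms, The use of the tetrachoric series for evaluating multivariate normal probabilities, *J. Multivariate Anal.* 10 (1980), 252–267.

[iv] M. G. Kendall, Proof of relations connected with the tetrachoric series and its generalization, *Biometrika* 32 (1941), 196–198.

[v] A. Barvinok, Computing Gaussian and exponential integrals in $\mathbb R^n$, arXiv:2606.23556 (2026), Theorem 2.5. See also *Combinatorics and Complexity of Partition Functions*, Springer (2016).

[vi] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999), 221–253.

[vii] W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.* 45 (2017), 2218–2247.

[viii] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* 22 (1976), 366–389.

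[ix] R. Špalek, A dual polynomial for OR, arXiv:0803.4516 (2008).

[x] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society (1977).

[xi] L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, *Proc. 47th IEEE FOCS* (2006), 57–68.
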